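\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ind}[1]{\{#1\}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\M}{M}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Solitons in the $p$-adic QR-algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
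During the $p$-adic QR-iteration, the valuations of the subdiagonal entries may rise, fall or oscillate. We show that for a nonsingular unreduced Hessenberg matrix over $\Zp$, the unshifted iteration follows a trajectory of the box-ball system, whose soliton lengths are the valuations of the eigenvalues. The error never exceeds the largest gap between the Newton and Hodge polygons, and this bound is attained. In particular, the description is exact when the polygons coincide. The same trajectory governs the iteration at finite precision until the first deflation, provided that the precision exceeds this gap plus the largest valuation of an eigenvalue. We also prove a version for integral shifts that are not eigenvalues. For matrices with distinct eigenvalues, it gives the best rate at which shifts in $p\Zp$ can separate the unit eigenvalues from the others.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

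The $QR$-algorithm finds invariant subspaces of a Hessenberg matrix by making subdiagonal entries small. Its running time is therefore decided by the history of $n-1$ numbers, the sizes of these entries. For real symmetric matrices this history is described by an integrable system, the Toda lattice \cite{Sym82,DNT83}.

A $QR$-algorithm over $\Qp$ was introduced by Kulkarni \cite{Kul19}, who deduced from Wilkinson's analysis \cite{Wil65} that it separates eigenvalues of different sizes at a linear rate. Kulkarni and Vaccon \cite{KV20} obtained super-linear convergence by shifting, for matrices whose eigenvalues are already suitably sorted. They also gave examples outside this regime \cite[\S2.4]{KV20}. In one of them a factor $p$ travels along the subdiagonal, one place in each round. In another, the eigenvalues start in the wrong order. These examples suggest asking about the whole history of the iteration.

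\begin{problem}\label{prob}
Find the law of motion of the valuations of the subdiagonal entries in the $p$-adic $QR$-iteration.
\end{problem}

The answer involves the box-ball system of Takahashi and Satsuma \cite{TS90}, which we recall in Section~\ref{sec:bbs}. In this system $n$ blocks move along a line, exchange material when they meet, and eventually separate into \emph{solitons} of constant length. We write $\xi_k(u)$ for the left end of the $k$-th block at time $u$.

Let $H\in\M_n(\Zp)$ be a Hessenberg matrix which is \emph{unreduced}, that is, has no zero on its subdiagonal. Let $H^{(s)}$ be the matrix obtained after $s$ rounds and let $R^{(s)}$ be the triangular factor used in round $s$. We put
\begin{equation}\label{eq:positions}
a_k(s):=v\bigl(H^{(s)}\ind{k+1,k}\bigr),\qquad
x_k(s):=\sum_{j=1}^{s}v\bigl(R^{(j)}\ind{1,1}\bigr)+a_1(s)+\dots+a_{k-1}(s).
\end{equation}
Thus the subdiagonal valuations are the distances between $n$ \emph{positions} $x_1(s)\le\dots\le x_n(s)$. For a nonsingular matrix $M$, let $\nu_1\le\dots\le\nu_n$ be the valuations of its eigenvalues and let $h_1\le\dots\le h_n$ be those of the diagonal entries of its Smith form. The largest gap between its Newton and Hodge polygons is
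\[
\delta(M):=\max_{0\le k\le n}\ \sum_{i\le k}(\nu_i-h_i).
\]
It vanishes exactly when $\nu_i=h_i$ for all $i$; see \cite[\S4.3]{Ked10}. The following theorem is our answer to Problem~\ref{prob}.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $H\in\M_n(\Zp)$ be a nonsingular unreduced Hessenberg matrix and let $\delta:=\delta(H)$. There is a box-ball trajectory $\xi$ with soliton lengths $\nu_1,\dots,\nu_n$ such that the unshifted $QR$-iteration satisfies
\[
0\ \le\ x_k(s)-\tfrac12\,\xi_k(2s)\ \le\ \delta\qquad(1\le k\le n).
\]
This holds for all $s\ge0$ in exact arithmetic. It holds with the same $\xi$ at any precision $N>\nu_n+\delta$, up to and including the first deflation \textup{(}see Definition~\ref{def:run}\textup{)}.

If $\delta<1$, then $x_k(s)=\lceil\xi_k(2s)/2\rceil$. If $\delta=0$, then $\xi$ is integer-valued and $2x_k(s)=\xi_k(2s)$.
\end{theorem}

So when $\delta=0$, one $QR$-round is exactly two steps of a soliton cellular automaton. There is no genericity hypothesis and no condition on $p$. The matrix need not be tridiagonal or diagonalizable, and its eigenvalues need not lie in $\Qp$.

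The error term is optimal (Proposition~\ref{prop:sharp}). For every choice of the $h_i$ there is a matrix that needs the full width $\delta$, and whenever $\delta(H)>0$ some Hessenberg form of $H$ follows no trajectory exactly. Already for $\delta=1$, the motion inside the error window can depend on which Fibonacci numbers are divisible by $p$ (Example~\ref{ex:fib}).

We deduce the Main Theorem from a formula that allows shifts, Theorem~\ref{thm:shifts}. These results describe the existing iteration and do not give a new algorithm, but they have consequences for its use. They bound the number of rounds explicitly, and they show that the number prescribed in \cite[Algorithm~2.1]{KV20} can be too small by a factor of about $n/2$ on unsorted input. For distinct eigenvalues, they show that shifts in $p\Zp$ can split off the small eigenvalues super-linearly if and only if all the small eigenvalues lie in $\Zp$, and they give the best linear rate otherwise.

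The box-ball system is known to be a tropical limit of the discrete Toda lattice, which is the $LR$-algorithm for tridiagonal matrices \cite{NTT99,TNS99}. This limit relies on positivity, which prevents cancellation. Over $\Qp$ there is no positivity, and the valuation of a sum is not determined by those of its terms. Matsutani \cite{Mat99} pointed out the analogy between the tropical limit and $p$-adic valuations. Kanki \cite[\S4.3.1]{Kan13} obtained the box-ball system from rounded valuations in a $p$-adic discrete KdV equation, in a limit of the parameters. Kobayashi and Tsujimoto \cite{KT20} used the tropical Toda lattice to compute Smith forms of bidiagonal matrices. We know of no earlier result connecting the box-ball system with the $p$-adic $QR$-algorithm. Our proof deals with cancellation by bounding each of $n$ pivots from one side, and then checking that the bounds add up to the valuation of a determinant.

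The rest of Section~\ref{sec:intro} contains the definitions and the statement with shifts. Section~\ref{sec:background} collects preliminary lemmas and examples. In Section~\ref{sec:split} we block diagonalize $H$ with a loss of at most $\delta$ digits, and in Section~\ref{sec:iteration} we solve the iteration for the block diagonal matrix. The two theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:practical} gives the applications.

\subsection{Notation}

We assume $n\ge2$. The valuation $v$ on $\overline{\Q}_p$ is normalized by $v(p)=1$. For a vector or matrix, $v$ is the least valuation of an entry. As in \cite{KV20}, the entries of $M$ are written $M\ind{i,j}$, its characteristic polynomial is $\chi_M$, and an eigenvalue is \emph{small} if its valuation is positive. The eigenvalues of $H$, with multiplicity, are $\lambda_1,\dots,\lambda_n$, numbered so that $v(\lambda_i)=\nu_i$.

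We let $K$ be a finite extension of $\Qp$ containing the $\lambda_i$, which we enlarge when convenient, and we let $\OO$ be its ring of integers. A $QR$-factorization over $K$ has $Q\in\GL_n(\OO)$ and $R$ upper triangular. The field $K$ is used only in proofs. The iteration itself takes place over $\Zp$.

\subsection{The box-ball system}\label{sec:bbs}

A state consists of $n$ intervals on the real line, called blocks, listed from left to right and with disjoint interiors. Blocks and gaps may have length zero. In one time step a carrier sweeps from left to right. It picks up each block, and it unloads as much as will fit into the following gap, starting at the left end of that gap. Hence the new $k$-th block begins where the old one ended.

\begin{definition}
A \emph{box-ball trajectory} is a family of real numbers $\xi_k(u)$, for $1\le k\le n$ and integers $u\ge0$, such that $\xi_k(u)\le\xi_k(u+1)\le\xi_{k+1}(u)$ and such that the lengths $\ell_k(u):=\xi_k(u+1)-\xi_k(u)$ satisfy
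\begin{equation}\label{eq:bbs}
\ell_k(u+1)=\min\Bigl\{\xi_{k+1}(u)-\xi_k(u+1),\ \ \sum_{j\le k}\ell_j(u)-\sum_{j<k}\ell_j(u+1)\Bigr\}.
\end{equation}
Here $\xi_{n+1}:=\infty$. The trajectory has \emph{soliton lengths} $\nu_1,\dots,\nu_n$ if $\ell_k(u)=\nu_k$ for all large $u$.
\end{definition}

The two terms in \eqref{eq:bbs} are the size of the gap and the load of the carrier. When the endpoints are integers and all blocks and gaps have positive length, this is the automaton of \cite{TS90} in the coordinates of \cite{NTT99}. Table~\ref{tab} shows a collision of three solitons next to the corresponding $QR$-iteration.

\begin{table}[h]
\centering
\begin{tabular}{cccl}
$s$ & $(a_1,a_2)$ & $(x_1,x_2,x_3)$ & Boxes $0,\dots,32$ at time $2s$\\ \hline
0 & $(4,3)$ & $(0,4,7)$   & \texttt{ooo.....oo....o..................}\\
1 & $(3,2)$ & $(3,6,8)$   & \texttt{......ooo...oo..o................}\\
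2 & $(2,1)$ & $(6,8,9)$   & \texttt{............oo..o.ooo............}\\
3 & $(1,3)$ & $(8,9,12)$  & \texttt{................o.oo....ooo......}\\
4 & $(2,4)$ & $(9,11,15)$ & \texttt{..................o...oo......ooo}
\end{tabular}
\medskip
\caption{The iteration for the matrix of Example~\ref{ex:collision}.}\label{tab}
\end{table}

\subsection{The iteration with shifts}

We allow an arbitrary rounding error before every round.

\begin{definition}\label{def:run}
A \emph{run at precision $N$} with shifts $\mu_1,\mu_2,\ldots\in\Zp$ starts from $H^{(0)}:=H$. Round $s$ consists of the following steps.
\begin{enumerate}[\quad 1.]
\item Choose any Hessenberg matrix $\widetilde H\equiv H^{(s-1)}\pmod{p^N}$ over $\Zp$.
\item Choose any $QR$-factorization $\widetilde H-\mu_sI=Q^{(s)}R^{(s)}$ over $\Zp$.
\item Put $H^{(s)}:=R^{(s)}Q^{(s)}+\mu_sI$.
\end{enumerate}
The run \emph{deflates}, and ends, at the first $s\ge0$ for which some $a_k(s)\ge N$. An \emph{exact} run is the case $N=\infty$.
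\end{definition}

A computation modulo $p^N$ with Hessenberg factors $Q$, as in \cite[\S2.1]{KV20}, is a run in this sense. Indeed, we can lift the computed $Q$ and $R$ to $\Zp$, keeping their shapes, and take $\widetilde H=QR+\mu_sI$.

Fix a finite nonempty set $S\subset\Zp$ of shifts which contains no eigenvalue of $H$, and put
\[
d_{ij}:=\max_{\mu\in S}\ \min\{v(\lambda_i-\mu),\,v(\lambda_j-\mu)\},\qquad
c_S:=\max_i d_{ii},\qquad \delta_S:=\max_{\mu\in S}\delta(H-\mu I).
\]
For $w\in\R^n$ and $J\subseteq\{1,\dots,n\}$, define
\[
\cost_w(J):=\sum_{i\in J}w_i+\sum_{\substack{i,j\in J\\ i<j}}d_{ij},\qquad
\tau_k(w):=\min_{\#J=k}\cost_w(J),\qquad \gamma_k(w):=\tau_k(w)-\tau_{k-1}(w).
\]
Finally, let $\phi(s)\in\Q^n$ be the vector with entries $\phi_i(s):=\sum_{j\le s}v(\lambda_i-\mu_j)$.

\begin{theorem}\label{thm:shifts}
Let $H\in\M_n(\Zp)$ be an unreduced Hessenberg matrix and let $S$ be as above. There is a vector of \emph{phases} $w\in\Q^n$, depending only on $H$ and $S$, such that
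\[
0\ \le\ x_k(s)-\gamma_k\bigl(w+\phi(s)\bigr)\ \le\ \delta_S\qquad(1\le k\le n)
\]
throughout every run with shifts in $S$ that is exact or has precision $N>c_S+\delta_S$.
\end{theorem}

In other words, each eigenvalue is a particle. A round with shift $\mu$ moves the $i$-th particle by $v(\lambda_i-\mu)$. When it overtakes the $j$-th particle it gains an extra distance $d_{ij}$, which the other loses.

\section{Background}\label{sec:background}

\subsection{Pivots and Krylov matrices}

For $Z\in\GL_n(K)$ with $QR$-factorization $Z=QR$, put $r_k(Z):=v(R\ind{k,k})$. By part (a) of the next lemma, this does not depend on the factorization. Hence it does not change when $K$ is enlarged.

\begin{lemma}\label{lem:pivots}
Let $X,Z\in\GL_n(K)$.
\begin{enumerate}[(a)]
\item $r_k(Z)$ is the maximum of $v(Zz)$ over $z\in e_k+Ke_1+\dots+Ke_{k-1}$.
\item If $U\in\GL_n(\OO)$ and $T\in\GL_n(K)$ is upper triangular, then $r_k(UZT)=r_k(Z)+v(T\ind{k,k})$.
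\item $r_k(XZ)\ge v(X)+r_k(Z)$, and $\sum_kr_k(Z)=v(\det Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $v(Zz)=v(Rz)$. The $k$-th entry of $Rz$ is $R\ind{k,k}$, the later entries vanish, and the earlier ones vanish for a suitable $z$. This proves (a), which implies the inequality in (c). The rest follows from the definition.
\end{proof}

Write $P(M,y):=[\,y\ \ My\ \cdots\ M^{n-1}y\,]$ and $P(M):=P(M,e_1)$. The vector $y$ is \emph{cyclic} if $P(M,y)$ is invertible. In that case, if $P(M,y)=QR$, then $Q^{-1}MQ$ is unreduced Hessenberg and $Q^{-1}y\in Ke_1$.

If $M$ is unreduced Hessenberg, then $P(M)$ is upper triangular with $k$-th diagonal entry $M\ind{2,1}\cdots M\ind{k,k-1}$. Let $g_j$ be the characteristic polynomial of the leading $j\times j$ submatrix of $M$. The Cayley--Hamilton theorem for that submatrix gives
\begin{equation}\label{eq:leading}
g_j(M)e_1=M\ind{2,1}\cdots M\ind{j+1,j}\,e_{j+1}\quad(0\le j<n),\qquad g_n(M)=0.
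\end{equation}

Now suppose also that $M-\mu I=QR$ is invertible, and let $M':=RQ+\mu I$. Then $M'=RMR^{-1}$ is unreduced Hessenberg. Since $M'=Q^{-1}MQ$ and $(M-\mu I)e_1=R\ind{1,1}\,Qe_1$, we have
\begin{equation}\label{eq:round}
(M-\mu I)\,P(M)=R\ind{1,1}\cdot Q\,P(M').
\end{equation}
By induction, an exact unshifted run on a nonsingular $H$ satisfies
\begin{equation}\label{eq:power}
x_k(s)=r_k\bigl(H^sP(H)\bigr),\qquad\text{and in particular}\qquad x_1(s)=v(H^se_1).
\end{equation}

\subsection{Clusters and greedy orderings}

Call $z,z'\in\overline{\Q}_p\setminus S$ \emph{equivalent} if $v(z-\mu)=v(z'-\mu)$ for all $\mu\in S$. The number
\[
d(z,z'):=\max_{\mu\in S}\min\{v(z-\mu),v(z'-\mu)\}
\]
depends only on the classes of $z$ and $z'$, and $d_{ij}=d(\lambda_i,\lambda_j)$.

\begin{lemma}\label{lem:clusters}
Let $c:=d(z,z)$, and choose $\mu_z\in S$ with $v(z-\mu_z)=c$.
\begin{enumerate}[(a)]
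\item $d(z,z')=\min\{c,v(z-z')\}\le v(z'-\mu_z)$.
\item If $z$ and $z'$ are not equivalent, then $d(z,z')=v(z-z')$.
\item $d(z,z'')\ge\min\{d(z,z'),d(z',z'')\}$.
\item The class of $z$ is obtained from the disc $D=\{t:v(t-\mu_z)\ge c\}$ by removing the discs $\{t:v(t-\mu)>c\}$ for $\mu\in S\cap D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each term in the maximum defining $d(z,z')$ is at most $c$ and at most $v(z-z')$. The term $\mu=\mu_z$ attains this bound, because $v(z'-\mu_z)\ge\min\{c,v(z-z')\}$. This proves (a), and (c) follows. If $v(z-\mu)\ne v(z'-\mu)$, then the smaller of the two is $v(z-z')$, which gives (b). The set described in (d) contains the class of $z$. A point $t$ of this set has $v(t-\mu)=c$ for $\mu\in S\cap D$, and $v(t-\mu)=v(\mu_z-\mu)$ for $\mu\in S\setminus D$. So its points are all equivalent.
\end{proof}

Equivalence of the $\lambda_i$ partitions $\{1,\dots,n\}$ into \emph{clusters}. For a cluster $C$, we let $\lambda_C$ be one of its eigenvalues. We put $d_{CC'}:=d(\lambda_C,\lambda_{C'})$ and $c_C:=d_{CC}$, and we choose $\mu_C\in S$ with $v(\lambda_C-\mu_C)=c_C$. Let $\Theta\subseteq\Q^n$ be the space of vectors $\theta$ which take a constant value $\theta_C$ on each cluster. Note that $\phi(s)\in\Theta$.

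An ordering $i_1,\dots,i_n$ of the indices is \emph{greedy} for $w\in\R^n$ if each $i_k$ minimizes $w_i+\sum_{l<k}d_{i\,i_l}$ over the indices $i$ not yet used. The next lemma is a weighted form of a basic property of Bhargava's $P$-orderings \cite{Bha97}, due in this generality to Grinberg and Petrov \cite{GP21}. We include the short proof.

\begin{lemma}\label{lem:greedy}
If $i_1,\dots,i_n$ is greedy for $w$, then $J_k:=\{i_1,\dots,i_k\}$ has cost $\tau_k(w)$. Consequently $\gamma_k(w)=w_{i_k}+\sum_{l<k}d_{i_ki_l}$.
\end{lemma}

\begin{proof}
Assume the claim for $k$, and let $\#J=k+1$. Define an injection $i\mapsto i^*$ from $J_k$ to $J$ as follows. On $J_k\cap J$ it is the identity. For each other $i\in J_k$ in turn, $i^*$ is an unused element of $J$ maximizing $d_{i\,i^*}$. One element $j\in J\setminus J_k$ is left over. For $i\in J_k\setminus J$ we have $d_{i\,i^*}\ge d_{ij}$, and so $d_{j\,i^*}\ge d_{ji}$ by Lemma~\ref{lem:clusters}(c). Therefore
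\[
\cost_w(J)=\cost_w(J\setminus\{j\})+w_j+\sum_{i\in J_k}d_{j\,i^*}\ \ge\ \cost_w(J_k)+w_j+\sum_{i\in J_k}d_{ji}\ \ge\ \cost_w(J_{k+1}).\qedhere
\]
\end{proof}

\subsection{Soliton solutions}

For $S=\{0\}$ we have $d_{ij}=\min\{\nu_i,\nu_j\}$, and the $\tau_k$ give the known soliton solutions of \eqref{eq:bbs}; see \cite{NTT99,TNS99}. We repeat the usual argument because we need equal and zero lengths.

\begin{lemma}\label{lem:soliton}
Let $S=\{0\}$, $\nu:=(\nu_1,\dots,\nu_n)$ and $w\in\R^n$. Then $\xi_k(u):=2\gamma_k(w+u\nu/2)$ is a box-ball trajectory with soliton lengths $\nu_1,\dots,\nu_n$.
\end{lemma}

\begin{proof}
We let $u$ range over $\Z$. Put $T_k(u):=2\tau_k(w+u\nu/2)$ and $T_{n+1}:=\infty$. For a small real $\epsilon>0$, let $z_i:=i\,\epsilon^{\nu_i}$ and $m_u:=\sum_i\epsilon^{2w_i}z_i^u$. By the Cauchy--Binet formula,
\[
D_k(u):=\det(m_{u+a+b})_{0\le a,b<k}=\sum_{\#J=k}\ \prod_{i\in J}\epsilon^{2w_i}z_i^u\prod_{\substack{i,j\in J\\ i<j}}(z_i-z_j)^2 .
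\]
For $k\le n$ this is asymptotic to a positive constant times $\epsilon^{T_k(u)}$ as $\epsilon\to0$, and $D_{n+1}=0$. The Desnanot--Jacobi identity $D_k(u)D_k(u+2)=D_{k+1}(u)D_{k-1}(u+2)+D_k(u+1)^2$ therefore gives
\[
T_k(u)+T_k(u+2)=\min\{T_{k+1}(u)+T_{k-1}(u+2),\ 2T_k(u+1)\}.
\]
Subtracting $T_k(u)+T_{k-1}(u+2)+\xi_k(u+1)$ from both sides yields \eqref{eq:bbs}.

For $u\gg0$ the function $T_k$ has slope $\nu_1+\dots+\nu_k$, so $\ell_k(u)=\nu_k$. In the same way $\ell_k(u)=\nu_{n+1-k}\ge0$ for $u\ll0$. By \eqref{eq:bbs} the $k$-th gap at time $u$ is at least $\ell_k(u+1)$, so the gaps are also nonnegative for $u\ll0$. Finally, \eqref{eq:bbs} preserves nonnegativity of lengths and gaps, since the carrier never unloads more than it holds or more than fits.
\end{proof}

\subsection{Three examples}

The runs in this section are exact and unshifted.

\begin{example}[A collision]\label{ex:collision}
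Let
\[
H=\begin{bmatrix}p^3&0&0\\ p^4&p^2&0\\ 0&p^3&p\end{bmatrix}.
\]
Here $\nu=h=(1,2,3)$, so $\delta=0$. By \eqref{eq:power} we have $x_1(s)=\min\{3s,\,2s+2,\,s+5\}$. In Theorem~\ref{thm:shifts} this forces $w_3=0$ and $w_1=5$, and then $\sum_kx_k(0)=11$ forces $w_2=2$. The result is Table~\ref{tab}. Both subdiagonal entries grow in norm until the solitons have passed each other.
\end{example}

\begin{example}[The travelling factor $p$]\label{ex:nilpotent}
We take up the topologically nilpotent example of \cite[\S2.4]{KV20}. Let $n=m+1\ge3$ and
\[
He_1=e_1+pe_2,\qquad He_k=e_{k+1}\quad(2\le k\le m),\qquad He_{m+1}=pe_2 .
\]
Then $\nu=(0,\frac1m,\dots,\frac1m)$ and $\delta=1-\frac1m$. Up to a unipotent upper triangular factor on the right, $H^sP(H)$ has columns $H^se_1$, $pH^se_2,\dots,pH^{s+m-1}e_2$. Hence
\[
x_1(s)=0,\qquad x_{k+1}(s)=\lceil(s+k)/m\rceil\quad(1\le k\le m).
\]
This comes from the trajectory $\xi_1=0$, $\xi_{k+1}(u)=(u+2k)/m$, a train of $m$ equal solitons in uniform motion. The factor $p$ appears to travel because the positions are rounded up to integers.
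\end{example}

\begin{example}[Arithmetic inside the window]\label{ex:fib}
Let $H=\left[\begin{smallmatrix}0&p^2\\ 1&p\end{smallmatrix}\right]$, so that $\nu=(1,1)$, $h=(0,2)$ and $\delta=1$. With $F_s$ the Fibonacci numbers, $H^se_1=p^sF_{s-1}e_1+p^{s-1}F_se_2$. Since $x_1(s)+x_2(s)=2s$, we find that $a_1(s)=0$ if $p\mid F_s$, and that $a_1(s)=2$ otherwise. Thus the rounding formula of the Main Theorem does not extend to $\delta=1$.
\end{example}

\section{Constructing split forms}\label{sec:split}

\begin{definition}
A matrix $G\in\M_n(K)$ is \emph{split} if it is block diagonal, with one block $G_C$ of size $m_C:=\#C$ for each cluster, and
\[
G_C-\mu I\in(\lambda_C-\mu)\GL_{m_C}(\OO)\qquad\text{for all }\mu\in S.
\]
\end{definition}

The eigenvalues of $G_C$ are then equivalent to $\lambda_C$. We do not require them to be eigenvalues of $H$.

\subsection{Existence}

We show that $H$ is conjugate to a split matrix by a transformation with condition number at most $p^{\delta_S}$. For $S=\{0\}$ and $\delta=0$ this is a case of the Hodge--Newton decomposition \cite[Theorem~4.3.11]{Ked10}. Bounds of the same kind for $F$-crystals are Katz's sharp slope estimate \cite{Kat79} and the bound of Lau, Nicole and Vasiu on the minimal height of a $p$-divisible group \cite{LNV13}. For matrices one can use the resolvent.

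\begin{lemma}\label{lem:resolvent}
Let $M\in\GL_n(K)$ have its eigenvalues in $K$, and let $c\in\R$. Let $\Pi$ be the spectral projector of $M$ for the eigenvalues of valuation $\ge c$, or for those of valuation $>c$. Then $v(M^s\Pi)\ge sc-\delta(M)$ for all $s\ge0$.
\end{lemma}

\begin{proof}
In this proof $\nu_i$ and $h_i$ refer to $M$. By moving $c$ slightly and passing to the limit, we may assume that $c$ is not one of the $\nu_i$. Consider the ring of series $\sum_{j\in\Z}b_jt^j$ over $K$ with $v(b_j)+jc\to\infty$ as $|j|\to\infty$, and its valuation $v_c:=\min_j(v(b_j)+jc)$. For each eigenvalue $\lambda$, a geometric series inverts $t-\lambda$, and $v_c((t-\lambda)^{-1})=-\min\{v(\lambda),c\}$. Moreover
\[
\chi_M(t)^{-1}\adj(tI-M)=\sum_{s\ge0}M^s\Pi\,t^{-s-1}-\sum_{s<0}M^s(I-\Pi)\,t^{-s-1}.
\]
Indeed, the right side has entries in our ring by the Jordan decomposition, and its product with $tI-M$ telescopes to $I$.

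In any entry of $\adj(tI-M)$, the coefficient of $t^{n-1-k}$ is a signed sum of $k\times k$ minors of $M$. So the corresponding term has $v_c$ at least
\[
\sum_{i\le k}h_i+(n-1-k)c\ \ge\ \sum_{i\le k}\nu_i+(n-k)c-\delta(M)-c\ \ge\ \sum_{i=1}^n\min\{\nu_i,c\}-\delta(M)-c.
\]
Hence the series above has $v_c\ge-\delta(M)-c$. Its coefficient of $t^{-s-1}$ gives the result.
\end{proof}

\begin{proposition}\label{prop:split}
There is an $X\in\GL_n(K)$ with $v(X)\ge0$ and $v(X^{-1})\ge-\delta_S$ such that $X^{-1}HX$ is split.
\end{proposition}

\begin{proof}
Let $\Pi_C$ be the spectral projector of $H$ for the cluster $C$, and let $B_C:=(H-\mu_CI)/(\lambda_C-\mu_C)$. The discs removed in Lemma~\ref{lem:clusters}(d) are pairwise equal or disjoint. So $\Pi_C$ is a signed sum of projectors $\Pi$ as in Lemma~\ref{lem:resolvent}, for $c=c_C$ and matrices $M=H-\mu I$ with $\mu\in S$ and $v(\mu-\mu_C)\ge c_C$. For each of these, $B_C$ differs from $M/(\lambda_C-\mu_C)$ by an integral scalar. Lemma~\ref{lem:resolvent} and the binomial theorem now give
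\[
v(B_C^s\Pi_C)\ge-\delta_S\qquad(s\ge0).
\]

Let $L$ be the $\OO$-module of all $y\in K^n$ with $v(B_C^s\Pi_Cy)\ge0$ for all $C$ and all $s\ge0$. It contains every $y$ with $v(y)\ge\delta_S$. It is contained in $\OO^n$, because $\sum_C\Pi_C=I$. Furthermore $L=\bigoplus_C\Pi_CL$, and $B_C$ maps $\Pi_CL$ to itself. Take bases of the modules $\Pi_CL$ as the columns of $X$. As $\delta_S\in v(K^\times)$, the two inclusions give the bounds on $X^{-1}$ and $X$.

The matrix $X^{-1}HX$ is block diagonal, with blocks $G_C$ satisfying $v(G_C-\mu_CI)\ge c_C$. For $\mu\in S$, both $c_C$ and $v(\mu_C-\mu)$ are at least $v(\lambda_C-\mu)$. So $(G_C-\mu I)/(\lambda_C-\mu)$ is integral. Its eigenvalues are units, so it lies in $\GL_{m_C}(\OO)$.
\end{proof}

\subsection{Stability}

\begin{lemma}\label{lem:stable}
Let $G$ be split and let $E\in\M_n(K)$ satisfy $v(E)>c_S$. Then there is a $U$ with $v(U-I)>0$ such that $U^{-1}(G+E)U$ is split.
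\end{lemma}

\begin{proof}
For $C\ne C'$, consider the operator
\[
Z\longmapsto G_CZ-ZG_{C'}=(G_C-\mu_{C'}I)Z-Z(G_{C'}-\mu_{C'}I).
\]
By Lemma~\ref{lem:clusters}(a), it raises valuations by at least $d_{CC'}$. Its eigenvalues are differences of eigenvalues of the two blocks, and they have valuation exactly $d_{CC'}$ by Lemma~\ref{lem:clusters}(b). Hence it is invertible and raises every valuation by exactly $d_{CC'}\le c_S$.

It follows that every $W\in\M_n(K)$ can be written uniquely as $W=GZ-ZG-\Delta$, where $Z$ has zero diagonal blocks and $\Delta$ is block diagonal. Here $Z$ and $\Delta$ are linear in $W$, with $v(Z)\ge v(W)-c_S$ and $v(\Delta)\ge v(W)$. Therefore $W\mapsto Z\Delta-E-EZ$ maps the ball $v(W)\ge v(E)$ to itself, and raises the valuations of differences by at least $v(E)-c_S>0$. At its fixed point we have
\[
(G+E)(I+Z)=(I+Z)(G+\Delta).
\]
Since $v(\Delta)>c_S$, the matrix $G+\Delta$ is split. We take $U:=I+Z$.
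\end{proof}

\section{The $QR$-iteration in a split basis}\label{sec:iteration}

For $\theta\in\Theta$, let $\Lambda_\theta$ be a diagonal matrix which acts on the block $C$ by a scalar of valuation $\theta_C$. If $G$ is split and $\mu\in S$, then $G-\mu I$ is such a matrix times a block diagonal element of $\GL_n(\OO)$. In view of \eqref{eq:round}, we need to know how the pivots of a Krylov matrix change under multiplication by $\Lambda_\theta$.

\subsection{An exact formula for the pivots}

\begin{proposition}\label{prop:pivots}
Let $G$ be split and let $y$ be a cyclic vector for $G$. There is a $w\in\Q^n$ such that
\[
r_k\bigl(\Lambda_\theta P(G,y)\bigr)=\gamma_k(w+\theta)\qquad\text{for all }\theta\in\Theta\text{ and }1\le k\le n.
\]
\end{proposition}

\begin{proof}
Each component $y_C$ of $y$ is cyclic for $G_C$. A block diagonal change of basis in $\GL_n(\OO)$ commutes with $\Lambda_\theta$, keeps $G$ split, and does not affect the pivots. So we may assume that each $G_C$ is unreduced Hessenberg and that $y_C$ is a multiple of the first basis vector of its block.

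For $0\le j\le m_C$, let $g_{C,j}$ be the characteristic polynomial of the leading $j\times j$ submatrix of $G_C$. For $j<m_C$, put $b_{C,j}:=v(g_{C,j}(G_C)y_C)$, and give the $(j+1)$-th index $i$ of $C$ the phase
\[
w_i:=b_{C,j}-j\,c_C .
\]
We use the inequality $v(G_C-\mu_CI)\ge c_C$ in two ways. First, together with \eqref{eq:leading} it shows that the phases are nondecreasing along each cluster. Second, it shows that every root $z$ of $g_{C',j}$ has $v(z-\mu_{C'})\ge c_{C'}$. By Lemma~\ref{lem:clusters}(a) we then have $v(G_C-zI)\ge d_{CC'}$, and so
\begin{equation}\label{eq:cross}
v\bigl(g_{C',j}(G_C)\bigr)\ge j\,d_{CC'}.
\end{equation}

\emph{A lower bound for each pivot.} Fix $\theta$. Since $d_{ij}$ depends only on the clusters of $i$ and $j$, there is a greedy ordering $i_1,\dots,i_n$ for $w+\theta$ which takes the indices of each cluster in increasing order. Fix $k$, and suppose that $j_C$ of the indices $i_1,\dots,i_{k-1}$ lie in $C$. The polynomial $g:=\prod_Cg_{C,j_C}$ is monic of degree $k-1$.

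Consider the $C$-component of $\Lambda_\theta\,g(G)y$. It is zero if $j_C=m_C$. Otherwise, let $i$ be the first unused index of $C$. By \eqref{eq:cross}, the valuation of the component is at least
\[
\theta_C+b_{C,j_C}+\sum_{C'\ne C}j_{C'}\,d_{CC'}\ =\ \theta_i+w_i+\sum_{l<k}d_{i\,i_l}\ \ge\ \gamma_k(w+\theta).
\]
The last step uses the greedy choice of $i_k$ and Lemma~\ref{lem:greedy}. Lemma~\ref{lem:pivots}(a) now gives
\begin{equation}\label{eq:lower}
r_k\bigl(\Lambda_\theta P(G,y)\bigr)\ge\gamma_k(w+\theta).
\end{equation}

\emph{The sum of the pivots.} The matrix $P(G,y)$ represents the composite map
\[
K[t]_{\deg<n}\longrightarrow\bigoplus_CK[t]/(\chi_{G_C})\longrightarrow K^n,\qquad f\longmapsto\bigl(f(G_C)y_C\bigr)_C .
\]
In monomial bases, the determinant of the first map is, up to sign, the product of the resultants of the $\chi_{G_C}$ over unordered pairs of distinct clusters. (For distinct roots it is a quotient of Vandermonde determinants, and the identity is polynomial in the roots.) By Lemma~\ref{lem:clusters}(b), its valuation is $\sum_{\{C,C'\}}m_Cm_{C'}d_{CC'}$. By \eqref{eq:leading}, the determinant of the second map has valuation $\sum_{C,j}b_{C,j}=\sum_iw_i+\sum_C\binom{m_C}{2}c_C$. Therefore
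\[
v\bigl(\det\Lambda_\theta P(G,y)\bigr)=\sum_i(w_i+\theta_i)+\sum_{i<j}d_{ij}=\tau_n(w+\theta).
\]
So the two sides of \eqref{eq:lower} have the same sum over $k$, and each of these inequalities is an equality.
\end{proof}

\subsection{Rigidity of the phases}

The next lemma is the reason that rounding errors do not accumulate in the valuations.

\begin{lemma}\label{lem:rigid}
Let $w,w'\in\Q^n$. If $\gamma_k(w+\theta)=\gamma_k(w'+\theta)$ for all $k$ and all $\theta\in\Theta$ near $0$, then the same holds for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
The functions $\tau_k(w+\,\cdot\,)$ and $\tau_k(w'+\,\cdot\,)$ are piecewise affine on $\Theta\otimes\R$, and they agree near $0$. Choose a point $\theta$ near $0$ around which all of them are affine. If a set $J$ of size $k$ has minimal cost for $w+\theta$, then its cost is an affine function which lies above $\tau_k(w+\,\cdot\,)$ and meets it at $\theta$. So $(\#(J\cap C))_C$ is the gradient of $\tau_k(w+\,\cdot\,)$ at $\theta$. The same applies to $w'$.

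By Lemma~\ref{lem:greedy}, greedy orderings $(i_k)$ for $w+\theta$ and $(i'_k)$ for $w'+\theta$ therefore visit the clusters in the same order. The formula for $\gamma_k$ in that lemma then gives $w_{i_k}=w'_{i'_k}$ for every $k$. Thus $w'$ is obtained from $w$ by permuting indices within clusters, and this does not change any $\gamma_k(w+\theta)$.
\end{proof}

\section{The law of motion}\label{sec:main}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:shifts}]
Let $X_0$ be given by Proposition~\ref{prop:split}. Let $w$ be given by Proposition~\ref{prop:pivots} for the matrix $X_0^{-1}HX_0$ and the vector $X_0^{-1}e_1$, whose Krylov matrix is $X_0^{-1}P(H)$.

Fix a run. Say that an unreduced Hessenberg matrix $M$ \emph{has property $(*_s)$} if there is an $X$, with $v(X)\ge0$ and $v(X^{-1})\ge-\delta_S$, such that $G:=X^{-1}MX$ is split and
\begin{equation}\label{eq:star}
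x_1(s)+r_k\bigl(\Lambda_\theta X^{-1}P(M)\bigr)=\gamma_k\bigl(w+\phi(s)+\theta\bigr)\qquad\text{for all }\theta\in\Theta\text{ and all }k.
\end{equation}
It is enough to show that $H^{(s)}$ has property $(*_s)$. Indeed, $x_k(s)=x_1(s)+r_k(P(H^{(s)}))$, and Lemma~\ref{lem:pivots}(c) gives
\[
0\le r_k\bigl(P(H^{(s)})\bigr)-r_k\bigl(X^{-1}P(H^{(s)})\bigr)\le\delta_S,
\]
so the theorem follows from \eqref{eq:star} with $\theta=0$. By the choice of $w$, the matrix $H$ has property $(*_0)$. Suppose that $M:=H^{(s)}$ has property $(*_s)$ and that the run has not deflated.

\emph{Rounding.} Let $\widetilde H\equiv M\pmod{p^N}$ be the matrix chosen in round $s+1$. We claim that it also has property $(*_s)$. For an exact run there is nothing to prove, and we put $\widetilde X:=X$. Otherwise $E:=X^{-1}(\widetilde H-M)X$ satisfies $v(E)\ge N-\delta_S>c_S$. Take $U$ from Lemma~\ref{lem:stable} and put $\widetilde X:=XU$. Then $\widetilde X$ satisfies the same bounds as $X$, and $\widetilde X^{-1}\widetilde H\widetilde X$ is split.

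As all $a_k(s)<N$, the subdiagonal entries of $\widetilde H$ and of $M$ have the same valuations. So $\widetilde H$ is unreduced, and the triangular matrices $P(\widetilde H)$ and $P(M)$ have the same diagonal valuations. Since $v(U-I)>0$, we have $\Lambda_\theta U^{-1}\Lambda_\theta^{-1}\in\GL_n(\OO)$ for all $\theta$ near $0$. For these $\theta$, Lemma~\ref{lem:pivots}(b) gives
\[
r_k\bigl(\Lambda_\theta\widetilde X^{-1}P(\widetilde H)\bigr)=r_k\bigl(\Lambda_\theta X^{-1}P(\widetilde H)\bigr)=r_k\bigl(\Lambda_\theta X^{-1}P(M)\bigr).
\]
Hence the pair $(\widetilde H,\widetilde X)$ satisfies \eqref{eq:star} for $\theta$ near $0$. Adding a constant to all phases adds it to every $\gamma_k$. So by Proposition~\ref{prop:pivots} there is a $w'$ such that the left side of \eqref{eq:star} for this pair equals $\gamma_k(w'+\theta)$ for all $\theta$. Lemma~\ref{lem:rigid} now proves the claim.

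\emph{The $QR$-round.} Write $\mu:=\mu_{s+1}$, $\widetilde G:=\widetilde X^{-1}\widetilde H\widetilde X$ and $\widetilde H-\mu I=QR$. The last matrix is invertible because $\widetilde G$ is split. So $H^{(s+1)}=Q^{-1}\widetilde HQ$ is unreduced Hessenberg. The matrix $X':=Q^{-1}\widetilde X$ satisfies the required bounds and conjugates $H^{(s+1)}$ to $\widetilde G$. By \eqref{eq:round},
\[
R\ind{1,1}\cdot X'^{-1}P(H^{(s+1)})=(\widetilde G-\mu I)\,\widetilde X^{-1}P(\widetilde H).
\]
Here $\widetilde G-\mu I$ is a block diagonal element of $\GL_n(\OO)$ times $\Lambda_\psi$, where $\psi:=\phi(s+1)-\phi(s)$. Since $x_1(s+1)=x_1(s)+v(R\ind{1,1})$, we obtain
\begin{align*}
x_1(s+1)+r_k\bigl(\Lambda_\theta X'^{-1}P(H^{(s+1)})\bigr)
&=x_1(s)+r_k\bigl(\Lambda_{\theta+\psi}\widetilde X^{-1}P(\widetilde H)\bigr)\\
&=\gamma_k\bigl(w+\phi(s+1)+\theta\bigr).
\end{align*}
This is property $(*_{s+1})$.
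\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $S=\{0\}$, so that $c_S=\nu_n$, $\delta_S=\delta$ and $\phi(s)=s\nu$. The inequalities follow from Theorem~\ref{thm:shifts} and Lemma~\ref{lem:soliton}. The formula for $\delta<1$ holds because $x_k(s)$ is an integer. If $\delta=0$, then the numbers $\nu_i=h_i$ and $\gamma_k(w)=x_k(0)$ are integers. By Lemma~\ref{lem:greedy} so are the $w_i$, and hence so are the $\xi_k(u)$.
\end{proof}

\subsection{Optimality of the error term}

\begin{proposition}\label{prop:sharp}
Consider exact unshifted runs on nonsingular unreduced Hessenberg matrices.
\begin{enumerate}[(a)]
\item For any integers $0\le h_1\le\dots\le h_n$, there is an $H$ with these Smith valuations such that, for every box-ball trajectory $\xi$, the numbers $x_1(s)-\frac12\xi_1(2s)$ lie in no interval of length less than $\delta(H)$.
\item If $\delta(H)>0$, then $H$ is $\GL_n(\Zp)$-conjugate to an unreduced Hessenberg matrix for which no box-ball trajectory satisfies $2x_1(s)=\xi_1(2s)$ for all $s$.
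\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:bbs} we have $\ell_1(u+1)\le\ell_1(u)$, so $\xi_1$ is concave for every trajectory.

(a) Let $He_k:=p^{h_k}e_{k+1}$, with indices modulo $n$. All the $\nu_i$ equal the mean $\bar h$ of the $h_i$. By \eqref{eq:power}, the sequence $x_1(s)-s\bar h$ is periodic, with maximum $0$ and minimum $-\delta(H)$. If $x_1(s)-\frac12\xi_1(2s)$ is bounded, then $\frac12\xi_1(2s)-s\bar h$ is bounded and concave, and so it converges. The claim follows.

(b) Suppose that no such conjugate exists. Every cyclic $y\in\Qp^n$ gives a conjugate with $x_1(s)=v(H^sy)-v(y)$, so concavity gives $v(y)+v(H^2y)\le2v(Hy)$. Cyclic vectors are dense, so this holds for all $y\ne0$. Thus $s\mapsto v(H^sy)$ is concave on all of $\Z$.

Decompose $\Qp^n=\bigoplus_cV_c$ according to the valuations $c$ of the eigenvalues. For $0\ne y\in V_c$, the concave function $v(H^sy)-sc$ is bounded on $\Z$ by Proposition~\ref{prop:split}, so it is constant. Hence $H$ acts on $V_c\cap\Zp^n$ as $p^c$ times an automorphism. Now let $0\neq y\in\Zp^n$, and let $y_c$ be its nonzero component with $c$ least. For large $s$ we have $v(H^sy)=v(y_c)+sc$, so concavity gives $v(y)\le v(y_c)$. Thus $y_c\in\Zp^n$. Repeating this with $y-y_c$ shows that $\Zp^n=\bigoplus_c(V_c\cap\Zp^n)$. Therefore $h_i=\nu_i$ for all $i$, that is, $\delta(H)=0$.
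\end{proof}

\section{Practical consequences}\label{sec:practical}

\subsection{The number of rounds}

Let $\alpha:=a_1(0)+\dots+a_{n-1}(0)$, and let $\phi_{(1)}(s)\le\dots\le\phi_{(n)}(s)$ be the entries of $\phi(s)$ in increasing order. The main terms below are the ones familiar from the archimedean theory \cite{Wil65,WE91}. The estimates are two-sided, have explicit constants, and hold from the first round.

\begin{corollary}\label{cor:rates}
In the situation of Theorem~\ref{thm:shifts}, put $\sigma:=\max_i\sum_{j\ne i}d_{ij}$. Then
\[
\bigl|a_k(s)-\bigl(\phi_{(k+1)}(s)-\phi_{(k)}(s)\bigr)\bigr|\le\alpha+\sigma+2\delta_S .
\]
In particular, the following hold for exact runs.
\begin{enumerate}[(a)]
\item If $H$ is nonsingular and there are no shifts, then $|a_k(s)-s(\nu_{k+1}-\nu_k)|\le\alpha+3v(\det H)$. So the $k$-th subdiagonal entry tends to zero if and only if $\nu_k<\nu_{k+1}$.
\item If $\chi_H$ is square-free and $\beta:=\max_iv(\chi_H'(\lambda_i))$, then the bound $\alpha+3\beta$ holds for every sequence of shifts in $\Zp$ that avoids the eigenvalues.
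\end{enumerate}
\end{corollary}

\begin{proof}
Since $d_{ij}\ge0$, Lemma~\ref{lem:greedy} shows that $\gamma_k$ is nondecreasing in $k$, and that $\gamma_1(w)\le w_i\le\gamma_n(w)$. The case $s=0$ of Theorem~\ref{thm:shifts} then gives $-\delta_S\le w_i\le\alpha$.

Take a greedy ordering for $w+\phi(s)$. One of $i_1,\dots,i_k$ has $\phi_i(s)\ge\phi_{(k)}(s)$, and one of $i_k,\dots,i_n$ has $\phi_i(s)\le\phi_{(k)}(s)$. Hence
\[
\phi_{(k)}(s)-\delta_S\ \le\ \gamma_k\bigl(w+\phi(s)\bigr)\ \le\ \phi_{(k)}(s)+\alpha+\sigma .
\]
So every $x_k(s)-\phi_{(k)}(s)$ lies in $[-\delta_S,\ \alpha+\sigma+\delta_S]$, which proves the estimate.

For (a), both $\sigma$ and $\delta(H)$ are at most $v(\det H)$. For (b), apply the estimate with $S=\{\mu_1,\dots,\mu_s\}$. We have $\sigma\le\beta$ because $d_{ij}\le v(\lambda_i-\lambda_j)$. If $\lambda_i$ is an eigenvalue nearest to $\mu$, then
\[
\delta(H-\mu I)\le\sum_{j\ne i}v(\lambda_j-\mu)\le\sum_{j\ne i}v(\lambda_j-\lambda_i)\le\beta.\qedhere
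\]
\end{proof}

If $\chi_H$ is square-free modulo $p$, as in the main theorem of \cite{KV20}, then $\beta=0$. In that case Theorem~\ref{thm:shifts} says that $x_k(s)$ is exactly the $k$-th smallest of the numbers $w_i+\phi_i(s)$.

The term $\alpha$ measures the distance that a soliton may have to cover in order to overtake the others. It cannot be dropped.

\begin{example}[Unsorted input]
Let $N\ge2$ and $n=2l+1$. Let $B$ be the companion matrix of a monic quadratic that is irreducible modulo $p$. Form the block diagonal matrix with blocks $p,B,\dots,B$, and obtain $H$ by replacing its $l$ zero subdiagonal entries with $p^{N-1}$. Then $\nu=h=(0,\dots,0,1)$ and $\alpha=l(N-1)$. For $S=\{0\}$ we have $\delta_S=\sigma=0$ and $c_S=1<N$, so Theorem~\ref{thm:shifts} is exact at precision $N$.

Since $x_1(1)=1$, the particle that moves is the one starting at $0$. So the positions after $s$ rounds are the numbers $s,x_2(0),\dots,x_n(0)$ in increasing order. The first deflation occurs after exactly $N+l(N-1)$ rounds. On the other hand, the only root of $\chi_H$ in $\mathbb{F}_p$ is the simple root $0$. If this is lifted to the shift $0$, then \cite[Algorithm~2.1]{KV20} stops after $N$ rounds, before any subdiagonal entry vanishes modulo $p^N$.
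\end{example}

\subsection{The limits of shifting}

The quadratic convergence of \cite[\S4.2]{KV20} is guaranteed as long as the separating entry is no smaller than the diameter of the set of small eigenvalues. The last result shows what any choice of shifts in $p\Zp$ can achieve in the long run. Its proof is the usual equilibrium measure argument from potential theory.

\begin{corollary}\label{cor:limit}
Let $H\in\M_n(\Zp)$ be unreduced Hessenberg, with $\chi_H$ square-free and with $m$ small eigenvalues, where $0<m<n$. Let $J$ index the small eigenvalues that are not in $\Zp$. Put
\[
D_{ij}:=\max_{\mu\in p\Zp}\min\{v(\lambda_i-\mu),v(\lambda_j-\mu)\}\quad(i,j\in J),\qquad
\rho:=\min_\pi\sum_{i,j\in J}D_{ij}\pi_i\pi_j,
\]
where $\pi$ ranges over the probability vectors on $J$, and put $\rho:=\infty$ if $J$ is empty. Every exact run with shifts in $p\Zp$ that avoid the eigenvalues satisfies
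\[
\limsup_{s\to\infty}\frac{a_{n-m}(s)}{s}\le\rho,
\]
and for some such run the quotient tends to $\rho$. In particular, super-linear convergence of this entry is possible if and only if all the small eigenvalues lie in $\Zp$.
\end{corollary}

\begin{proof}
For $i\in J$ the function $v(\lambda_i-\mu)$ is locally constant on the compact set $p\Zp$, so the $D_{ij}$ are finite. Unit eigenvalues have $\phi_i(s)=0$. By Corollary~\ref{cor:rates}(b), the number $a_{n-m}(s)$ therefore differs by a bounded amount from the minimum of $\phi_i(s)$ over the small eigenvalues.

Suppose that $J\ne\emptyset$, and let $\pi$ be a minimizer. The first-order conditions say that $\sum_jD_{ij}\pi_j\ge\rho$ for all $i\in J$, with equality if $\pi_i>0$. Given $\mu\in p\Zp$, choose $i$ in the support of $\pi$ with $v(\lambda_i-\mu)$ largest. Then $v(\lambda_j-\mu)\le D_{ij}$ for all $j$ in the support, and so $\sum_j\pi_j\,v(\lambda_j-\mu)\le\rho$. Summing over the shifts gives $\min_{j\in J}\phi_j(s)\le s\rho$.

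Conversely, for each $j\in J$ choose $\eta_j\in p\Zp$ nearest to $\lambda_j$. The possible choices form an open set, so we can avoid the eigenvalues. We have $v(\lambda_i-\eta_j)\ge\min\{v(\lambda_i-\lambda_j),D_{jj}\}\ge D_{ij}$. Using the shift $\eta_j$ with frequency $\pi_j$ therefore gives $\liminf\phi_i(s)/s\ge\rho$ for all $i\in J$.

It remains to treat the small eigenvalues $\lambda_i\in\Zp$. For each of them and each large $r$, replace the shift in round $2^r+i$ by $\lambda_i+p^{4^r}$. This makes $\phi_i(s)/s\to\infty$ and does not alter the frequencies. If $J=\emptyset$, we apply this last step to any sequence of shifts in $p\Zp$ that avoids the eigenvalues.
\end{proof}

In Example~\ref{ex:nilpotent} all the $D_{ij}$ equal $1/m$. So $\rho=1/m$, and no choice of shifts in $p\Zp$ improves on the rate of the unshifted iteration.

\begin{thebibliography}{DNT83}

\bibitem[Bha97]{Bha97} M.~Bhargava, \emph{$P$-orderings and polynomial functions on arbitrary subsets of Dedekind rings}, J. Reine Angew. Math. \textbf{490} (1997), 101--127.

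\bibitem[DNT83]{DNT83} P.~Deift, T.~Nanda and C.~Tomei, \emph{Ordinary differential equations and the symmetric eigenvalue problem}, SIAM J. Numer. Anal. \textbf{20} (1983), 1--22.

\bibitem[GP21]{GP21} D.~Grinberg and F.~Petrov, \emph{A greedoid and a matroid inspired by Bhargava's $p$-orderings}, Electron. J. Combin. \textbf{28} (2021), no.~3.

\bibitem[Kan13]{Kan13} M.~Kanki, \emph{Studies on the discrete integrable equations over finite fields}, arXiv:1306.0962.

\bibitem[Kat79]{Kat79} N.~M.~Katz, \emph{Slope filtration of $F$-crystals}, Ast\'erisque \textbf{63} (1979), 113--163.

\bibitem[Ked10]{Ked10} K.~S.~Kedlaya, \emph{$p$-adic differential equations}, Cambridge University Press, 2010.

\bibitem[KT20]{KT20} K.~Kobayashi and S.~Tsujimoto, \emph{The ultradiscrete Toda lattice and the Smith normal form of bidiagonal matrices}, arXiv:2012.13068.

\bibitem[Kul19]{Kul19} A.~Kulkarni, \emph{Solving $p$-adic polynomial systems via iterative eigenvector algorithms}, arXiv:1907.03740.

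\bibitem[KV20]{KV20} A.~Kulkarni and T.~Vaccon, \emph{Super-linear convergence in the $p$-adic QR-algorithm}, arXiv:2009.00129.

\bibitem[LNV13]{LNV13} E.~Lau, M.-H.~Nicole and A.~Vasiu, \emph{Stratifications of Newton polygon strata and Traverso's conjectures for $p$-divisible groups}, Ann. of Math. \textbf{178} (2013), 789--834.

\bibitem[Mat99]{Mat99} S.~Matsutani, \emph{$p$-adic difference-difference Lotka--Volterra equation and ultra-discrete limit}, arXiv:solv-int/9906011.

\bibitem[NTT99]{NTT99} A.~Nagai, D.~Takahashi and T.~Tokihiro, \emph{Soliton cellular automaton, Toda molecule equation and sorting algorithm}, Phys. Lett. A \textbf{255} (1999), 265--271.

\bibitem[Sym82]{Sym82} W.~W.~Symes, \emph{The QR algorithm and scattering for the finite nonperiodic Toda lattice}, Physica D \textbf{4} (1982), 275--280.

\bibitem[TS90]{TS90} D.~Takahashi and J.~Satsuma, \emph{A soliton cellular automaton}, J. Phys. Soc. Japan \textbf{59} (1990), 3514--3519.

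\bibitem[TNS99]{TNS99} T.~Tokihiro, A.~Nagai and J.~Satsuma, \emph{Proof of solitonical nature of box and ball systems by means of inverse ultra-discretization}, Inverse Problems \textbf{15} (1999), 1639--1662.

\bibitem[WE91]{WE91} D.~S.~Watkins and L.~Elsner, \emph{Convergence of algorithms of decomposition type for the eigenvalue problem}, Linear Algebra Appl. \textbf{143} (1991), 19--47.

\bibitem[Wil65]{Wil65} J.~H.~Wilkinson, \emph{Convergence of the LR, QR, and related algorithms}, Comput. J. \textbf{8} (1965), 77--84.

\end{thebibliography}

\end{document}
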